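# Forms of Degradedness for Multiple-Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razaghi and Yu showed that a network with several relays can be degraded in more than one way, and that parity forwarding achieves the capacity in their cases. This paper finds all forms of degradedness of this kind. A form is described by a *pattern*, in which each transmitter strictly ranks the later relays that hear it better than the destination does, and every relay is ranked by some transmitter. The rankings are imposed as Markov chains under an input distribution that attains the cut-set bound. For discrete memoryless networks with $K$ relays, exactly $\frac{1}{K+1}\binom{2K}{K}$ patterns guarantee that the capacity equals the cut-set bound, and parity forwarding is optimal for all of them. If each node transmits over its own independent physically degraded broadcast channel, the number is exactly $K!$. The second count follows from a theorem on networks of such channels over arbitrary directed graphs, with one destination and a message at every other node. Their cut-set region is achievable for every choice of channels if and only if the rankings avoid one configuration, called a diamond.

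## I. Introduction

In a relay network, a source (node $0$) communicates with a destination (node $t=K+1$) through relays $1,\dots,K$. Node $i\le K$ transmits $X_i$ and node $j\ge1$ receives $Y_j$, over a memoryless channel $p(y_1,\dots,y_t|x_0,\dots,x_K)$. The capacity is unknown in general, and it can be noncomputable even for Gaussian networks [13]. Most capacity theorems therefore assume a structure under which some scheme meets the cut-set bound.

The oldest such structure is degradedness. Cover and El Gamal [1] proved that decode-and-forward is optimal for the degraded single-relay channel. The result extends to *serially degraded* networks, in which each node hears all earlier transmitters better than its successors do [2], [3]. Razaghi and Yu [4] introduced parity forwarding, in which a relay may decode the bin index sent by another relay in place of the source message. They proved it optimal under two further sets of Markov conditions, for short-range relays and for coupled relays. With two relays, the short-range conditions define their *doubly degraded* network.

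Each of these conditions was fitted to a particular protocol. This paper asks for the complete list: which ways of ordering the receivers force the cut-set bound to be the capacity? Section II describes such orderings by patterns of strict rankings. The results are as follows.

1. The patterns that force the bound to be tight correspond to the nondecreasing sequences $d_1,\dots,d_K$ with $0\le d_j<j$. Their number is the $K$th Catalan number. In an optimal protocol, relay $j$ decodes the message of node $d_j$. The forms above are three of these sequences.
2. For networks in which every node has its own independent physically degraded broadcast channel, monotonicity is not needed, and exactly $K!$ patterns force tightness.
3. For networks of such channels on any directed graph, possibly with cycles and with every node sending a message to one destination, tightness for all channels is equivalent to the absence of a diamond. This can be checked in polynomial time.

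Earlier results on arbitrary graphs restrict the channels, for example to deterministic [10] or erasure [11] broadcast channels. Results for other noisy channels concern particular graphs, such as lines [12], trees [8] and the diamond network of Schein [5], [7], [9]. Here the degraded channels are arbitrary and the admissible graphs are characterized.

The closest converse is due to Kang and Ulukus [6], who showed that the cut-set bound is loose for a diamond network with one noisy and one noiseless relay. Our first counterexample is modeled on theirs. It needs a different proof, because inside a larger network the noisy relay may overhear other nodes and the source may receive feedback.

Section II defines patterns. Section III optimizes parity forwarding on the chain message tree. Section IV treats networks of independent broadcast channels, and Section V completes both classifications. Section VI gives examples, and Section VII concludes.

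## II. Degradedness Patterns

### A. Mathematical Formulation

Alphabets are finite, relays are strictly causal, and logarithms are binary. Capacity is defined under average error probability, so codes may be taken deterministic. Write $X_i^j=(X_i,\dots,X_j)$. The capacity $C$ is at most the cut-set bound [18]
$$\bar C=\max_{p(x_0^K)}\ \min_{0\in S\subseteq\{0,\dots,K\}} I(X_S;Y_{S^c}|X_{S^c}).$$

**Definition 1 (Pattern).** A pattern $L=(L_0,\dots,L_K)$ assigns to each node $i$ an ordered list $L_i$ of distinct nodes larger than $i$, ending with $t$. Every relay must occur in some list. We write $a\succ_i j$ if $a\in L_i$ and $j$ either follows $a$ in $L_i$ or is absent from $L_i$.

Thus $L_i$ runs from the best receiver of node $i$ down to the destination. Unlisted later relays are worse than the destination.

**Definition 2 (Degradedness).** Let $\Lambda_{ij}=\{l>i: j\succ_i l\}$. An input distribution *conforms* to $L$ if
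$$X_i-(Y_j,X_{i+1}^K)-Y_{\Lambda_{ij}}\tag{1}$$
is a Markov chain for all $i$ and all $j\in L_i$. A network is *$L$-degraded* if some distribution attaining $\bar C$ conforms to $L$. The pattern is *tight* if $C=\bar C$ for every $L$-degraded network.

One could instead require (1) for all input distributions. Theorem 5 shows that the tight patterns are the same under both conventions.

### B. Interval and Staircase Patterns

Let $d=(d_1,\dots,d_K)$ satisfy $0\le d_j<j$. The *interval pattern* $L(d)$ lists in $L_i$, in increasing order, the relays $j$ with $d_j\le i<j$, followed by $t$. It is a *staircase pattern* if $d_1\le\dots\le d_K$. There are $K!$ interval patterns. The staircase patterns correspond to lattice paths that do not cross the diagonal, so there are $\frac1{K+1}\binom{2K}K$ of them.

For two relays, the staircase patterns are the serially degraded and the doubly degraded ones. The interval patterns for three relays are shown below, with $t$ omitted from the lists.

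| $d$ | $L_0$ | $L_1$ | $L_2$ | Form |
|---|---|---|---|---|
| (0,0,0) | 1,2,3 | 2,3 | 3 | serial [2], [3] |
| (0,1,2) | 1 | 2 | 3 | short-range [4, Thm. 4] |
| (0,0,2) | 1,2 | 2 | 3 | coupled [4, Thm. 5] |
| (0,0,1) | 1,2 | 2,3 | 3 | further staircase |
| (0,1,1) | 1 | 2,3 | 3 | further staircase |
| (0,1,0) | 1,3 | 2,3 | 3 | not a staircase |

Call a node $v$ *regular* if $j\in L_a$ whenever a relay $a$ precedes a relay $j$ in $L_v$.

**Lemma 1.** If nodes $0,\dots,v-1$ are regular, then $L_i$ begins with $i+1$ for every $i<v$. If all nodes are regular, then $L$ is an interval pattern.

*Proof.* The list of a regular node is increasing, since $j\in L_a$ implies $j>a$. We use induction on $i<v$. The case $i=K$ is trivial. Otherwise relay $i+1$ lies in some $L_h$ with $h\le i$. If $h<i$, it follows $h+1$ in that list, so it lies in $L_{h+1}$. Repeating this gives $i+1\in L_i$, where it must come first.

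If all nodes are regular, the same step shows that $j\in L_h$ and $h+1<j$ imply $j\in L_{h+1}$. Hence $L=L(d)$ with $d_j=\min\{h:j\in L_h\}$. ∎

## III. Parity Forwarding on the Chain Message Tree

The protocol in this section is that of [4]. We add a choice of rates and decoding sets, and give a direct proof.

Fix $p(x_0^K)$ and let $c_{ij}=I(X_i;Y_j|X_{i+1}^K)$. For $0\le d<j\le t$, define
$$\Phi_j(d)=\sum_{i<d}c_{it}+\sum_{i=d}^{j-1}c_{ij}=I(X_0^{d-1};Y_t|X_d^K)+I(X_d^{j-1};Y_j|X_j^K).$$
Let $g_j$ maximize $\Phi_j$. Since $\Phi_t$ is constant, we take $g_t=0$. Put
$$R^*=\min_{1\le j\le t}\Phi_j(g_j),\qquad R_i=\max\Big\{0,\ R^*-\sum_{h<i}c_{ht}\Big\}.$$
For $g=g_j$ and $g<l<j$, these choices give
$$R_g\le\sum_{i=g}^{j-1}c_{ij},\qquad R_g-R_l\le\sum_{i=g}^{l-1}c_{it}\le\sum_{i=g}^{l-1}c_{ij}.\tag{2}$$
The last inequality is the statement $\Phi_j(g)\ge\Phi_j(l)$.

### A. Encoding

Fix $\epsilon>0$ and use blocks of length $n$. The source messages $m_0(1),\dots,m_0(B)$ have $\lfloor n(1-\epsilon)R_0\rfloor$ bits each. Messages with other indices are fixed. Let $m_i(s)$ consist of the first $\lfloor n(1-\epsilon)R_i\rfloor$ bits of $m_0(s)$, so that each $m_{i+1}(s)$ is a bin index of $m_i(s)$.

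For each block, generate an independent superposition codebook. The codewords of node $i$ are drawn from $p(x_i|x_{i+1}^K)$ on top of those of nodes $i+1,\dots,K$. In block $b$, node $i$ sends the codeword for $m_i(b-i)$, superposed on the messages $m_h(b-h)$, $h>i$.

### B. Decoding

At the end of block $s+j-1$, node $j$ decodes $m_g(s)$, where $g=g_j$. This supplies everything that a relay $j$ needs for its next transmission.

Node $j$ uses the blocks $s+i$ for $g\le i<j$. In block $s+i$, the nodes $h>i$ send bin indices of messages that node $j$ has already decoded. A candidate $\hat m_g$ determines its prefixes $\hat m_i$. It is accepted if, for each $i$, the codeword of $\hat m_i$ is jointly typical with the known codewords and the output in block $s+i$.

Assume that all earlier decisions are correct. The true message is then accepted with high probability. For a wrong candidate there is an $l\in\{g+1,\dots,j\}$ such that, among $g\le i<j$, the prefix $\hat m_i$ is wrong exactly when $i<l$. By the independence of the blocks, this candidate is accepted with probability at most
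$$2^{-n(\sum_{i=g}^{l-1}c_{ij}-\delta)},$$
where $\delta$ can be made arbitrarily small.

There are at most $2^{n(1-\epsilon)r+1}$ such candidates, with $r=R_g-R_l$ if $l<j$ and $r=R_g$ if $l=j$. There are none if $r=0$. By (2), the error probability vanishes. Letting $B\to\infty$ and $\epsilon\to0$ proves the following.

**Theorem 1 (Achievable Rate).** In any relay network and for any input distribution, parity forwarding achieves
$$\min_{1\le j\le t}\ \max_{0\le d<j}\Phi_j(d).$$

**Theorem 2 (Capacity for Staircase Patterns).** Let $L(d)$ be a staircase pattern, and put $d_t=0$. Every $L(d)$-degraded network has capacity
$$C=\bar C=\max_{p(x_0^K)}\min_{1\le j\le t}\Big\{I(X_0^{d_j-1};Y_t|X_{d_j}^K)+I(X_{d_j}^{j-1};Y_j|X_j^K)\Big\}.$$

*Proof.* The right side is achievable by Theorem 1. Take a conforming distribution that attains $\bar C$. The cut $\{0,\dots,j-1\}$ gives
$$\bar C\le I(X_0^{j-1};Y_j^t|X_j^K)=\sum_{i<j}I(X_i;Y_j^t|X_{i+1}^K).$$
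If $d_j\le i<j$, then $j\in L_i$ and every $l>j$ lies in $\Lambda_{ij}$. By (1), the $i$th term is $c_{ij}$.

If $i<d_j$, then every relay $l\ge j$ has $d_l\ge d_j>i$, so it lies in $\Lambda_{it}$. The $i$th term is then $c_{it}$. Hence $\bar C\le\Phi_j(d_j)$ for every $j$. ∎

## IV. Networks of Independent Degraded Broadcast Channels

### A. Mathematical Formulation

This section drops the linear order of the relays. A *topology* consists of a finite node set $V$, a destination $t\in V$, and finitely many broadcast channels. Channel $e$ has a sender $\sigma(e)\ne t$ and an ordered list $L_e=(j_1,\dots,j_r)$ of distinct other nodes. The list need not contain $t$, and a node may send on several channels. The relation $\succ_e$ is defined as in Definition 1.

An *orthogonal network* on the topology assigns to each $e$ a physically degraded channel $X_e\to Y_{ej_1}\to\dots\to Y_{ej_r}$. The channels are independent, and each node observes its outputs from them separately. Every node $v\neq t$ has an independent message of rate $R_v$ for the destination.

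In this section let $c_{ej}=I(X_e;Y_{ej})$, which is nonincreasing along $L_e$. We have
$$I(X_S;Y_{S^c}|X_{S^c})\le\sum_{e:\sigma(e)\in S}I(X_e;Y_{e,S^c}),$$
with equality for independent inputs. The cut-set region therefore consists of the rates that satisfy, for some distributions $p(x_e)$,
$$\sum_{v\in S}R_v\le\sum_{e:\,\sigma(e)\in S}\ \max_{j\in L_e\setminus S}c_{ej}\qquad\text{for all }S\subseteq V\setminus\{t\}.\tag{3}$$
An empty maximum is zero.

A *link* is a pair $(e,j)$ with $j\in L_e$, directed from $\sigma(e)$ to $j$. Paths consist of links and do not repeat nodes. A path is *hidden from* $j$ if each of its links $(e',x)$ satisfies $x\succ_{e'}j$. No path to $t$ is hidden from $t$.

**Definition 3 (Diamond).** A link $(e,j)$ forms a diamond if there are

- (a) a path from $\sigma(e)$ to $t$ that starts on channel $e$ and is hidden from $j$, and
- (b) a path from $j$ to $t$ that avoids $\sigma(e)$ and every node $a\succ_e j$.

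Both conditions are reachability questions, so diamonds can be found in polynomial time.

### B. Encoding

Suppose that there is no diamond and that (3) holds. A *flow* assigns $f_{ex}\ge0$ to each link, so that every $v\ne t$ has net outflow $R_v$ and
$$\sum_{x\in L_e,\ x\not\succ_e j}f_{ex}\le c_{ej}\qquad\text{for every link }(e,j).\tag{4}$$
Constraints of this type are familiar from packet networks with broadcast [14]. Any flow implies (3), by summing over the links that leave $S$.

Conversely, (3) yields a flow. Replace channel $e$ by a chain $\sigma(e)\to e_1\to\dots\to e_r$, in which the arc entering $e_h$ has capacity $c_{ej_h}$. Join $e_h$ to $j_h$ by an arc of infinite capacity. Feed each $v\ne t$ from a new source through an arc of capacity $R_v$.

Consider a finite cut, and let $S$ be the original nodes on its source side. If $\sigma(e)\in S$ and $j_h$ is the first receiver outside $S$, then one of the first $h$ arcs of the chain is cut. That arc has capacity at least $c_{ej_h}$. By (3), the cut has capacity at least $\sum_vR_v$, and the max-flow min-cut theorem gives a flow.

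Choose a flow that minimizes $\sum f_{ex}$, and call a link *used* if its flow is positive. The used links contain no cycle, since flow around a cycle could be removed.

Every used link $(e,j)$ satisfies (b). To see this, follow used links from $j$ to $t$. The path avoids $\sigma(e)$ by acyclicity. If it met a node $a\succ_e j$, we could move a little flow from $(e,j)$ and the segment from $j$ to $a$ onto $(e,a)$. This preserves (4), because each sum that contains $f_{ea}$ also contains $f_{ej}$. It also reduces $\sum f_{ex}$, a contradiction.

For a node $j\ne\sigma(e)$, say that $j$ *covers* $e$ if no path of used links from $\sigma(e)$ to $t$ starts on $e$ and is hidden from $j$. Three facts follow.

1. The destination covers every channel.
2. If $(e,j)$ is used, then $j$ covers $e$. Otherwise $(e,j)$ would form a diamond.
3. If $j$ covers $e$, the link $(e,x)$ is used and $x\succ_e j$, then $x\neq t$ and $j$ covers every channel sent by $x$. Otherwise we could prepend $(e,x)$ to a hidden path. The result repeats no node, by acyclicity.

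Whenever $j$ covers $e$, define the delay
$$\Delta(e,j)=1+\max\big\{\Delta(e,x)+\Delta(e',j):\ (e,x)\text{ used},\ x\succ_e j,\ \sigma(e')=x\big\}.$$
The terms on the right refer to covering pairs, by facts 2 and 3. The recursion is well founded: take the senders in reverse topological order of the used links, and for each $e$ take the nodes $j$ in the order of $L_e$, with unlisted nodes last.

Decompose the flow into paths. Multiply their weights by $1-\epsilon$ and round down to multiples of $1/n$, keeping the name $f$. In block $b$, each used link $(e,x)$ carries a packet $M_{ex}(b)$ of $nf_{ex}$ bits. Channel $e$ transmits one codeword, indexed by $M_e(b)=(M_{ex}(b))_x$. Its codebook is drawn i.i.d. from $p(x_e)$, afresh in each block.

The outgoing packets of node $x$ in block $b$ are a fixed rearrangement of its own new message bits and its incoming packets $M_{ex}(b-\Delta(e,x))$. Flow conservation makes the lengths agree. Packets from before block 1 are zero.

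### C. Decoding

If $j$ covers $e$, it recovers all of $M_e(b)$ by the start of block $b+\Delta(e,j)$. It does so in two steps, which follow the recursion for $\Delta$.

First, consider a used link $(e,x)$ with $x\succ_e j$. Node $x$ retransmits $M_{ex}(b)$ in block $b+\Delta(e,x)$. Node $j$ covers every channel of $x$, so it learns this packet in time by decoding those channels.

Second, the remaining packets have total rate at most $(1-\epsilon)c_{ej}$, by (4). Node $j$ decodes them from $Y_{ej}$ in block $b$, using the known packets as a bin index. If $j\notin L_e$, no packets remain.

When every earlier decision is replaced by its correct value, each decision is a point-to-point random decoding below the mutual information. Its error probability therefore vanishes. The actual system agrees with this idealized one until the first error.

Send new message bits for $B$ blocks and continue for $\max\Delta$ further blocks. The number of decisions does not depend on $n$, so a union bound applies. By fact 1, the destination recovers every message. Letting $B\to\infty$ and $\epsilon\to0$ achieves the rates in (3).

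### D. The Loss Caused by a Diamond

We need a weak form of Mrs. Gerber's lemma [15] that tolerates dependence between input and noise.

**Lemma 2.** Let $X,Z\in\{0,1\}^N$, where $Z$ is i.i.d. Bernoulli$(\alpha)$. Let $Y=X\oplus Z$ and $\rho=1-2\alpha$. For any jointly distributed discrete $T$,
$$N-H(Y|T)\le3\rho^2\big(N-H(X|T)\big)+6I(X,T;Z).$$

*Proof.* Define the bias of a bit $A$ as $\mathbb E(-1)^A$. A bit of bias $\beta$ has entropy at least $1-\beta^2$. By Pinsker's inequality, two bits of biases $\beta,\beta'$ have divergence at least $(\beta-\beta')^2/(2\ln2)$.

Let $U_k=(T,X_1^{k-1},Z_1^{k-1})$. Let $\xi$ be the bias of $X_k$ given $U_k$, and $\zeta$ the bias of $Z_k$ given $(U_k,X_k)$. The bias of $Y_k$ given $U_k$ is $\rho\xi+\mathbb E[(-1)^{X_k}(\zeta-\rho)|U_k]$. Since $4\ln2<3$,
$$1-H(Y_k|U_k)\le2\rho^2\,\mathbb E\xi^2+2\,\mathbb E(\zeta-\rho)^2\le3\rho^2\big(1-H(X_k|U_k)\big)+3I(Z_k;U_k,X_k).$$
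Put $\delta=I(X,T;Z)$ and sum over $k$. The claim follows from
$$\sum_kH(Y_k|U_k)\le H(Y|T),\qquad \sum_kI(Z_k;U_k,X_k)\le\delta,$$
$$\sum_kH(X_k|U_k)\ge H(X|T,Z)\ge H(X|T)-\delta.\qquad∎$$

**Theorem 3 (Orthogonal Networks).** If a topology has no diamond, then (3) is the capacity region of every orthogonal network on it. If $(e,j)$ forms a diamond, then there is an orthogonal network on it whose capacity, with $\sigma(e)$ as the only source, is strictly below the cut-set bound.

*Proof.* The first statement was proved above. For the second, let $v=\sigma(e)$, and let $P$ and $Q$ be the paths in (a) and (b).

Let $a$ be the last node of $P$ with $a\succ_e j$. Shorten $P$ so that it starts with $(e,a)$. By (b), $a\ne t$. Let $Q'$ be the set of nodes of $Q$ before its first meeting with $P$. The meeting point is neither $v$ nor $a$. Also $j\in Q'$, since $P$ is hidden from $j$. Put $q=|Q'|$ and $\mu=5q$.

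*The network.* Channel $e$ has input $X\in\{0,1\}^\mu$. Receivers listed before $j$ obtain $X$, and receivers listed after $j$ obtain nothing. Node $j$ obtains $Y=X\oplus Z$, where $Z$ has i.i.d. Bernoulli$(\alpha)$ entries and $\mu(1-h(\alpha))=1$, with $h$ the binary entropy. Pinsker's inequality gives $\rho^2\le2\ln2/\mu$.

Every other node of $P\cup Q'$ except $t$ uses only the channel of its next link. It sends noiselessly to its successor and to the receivers listed before that successor. Later receivers obtain nothing. The input has $\mu-1$ bits at $a$, has $\mu$ bits at later nodes of $P$, and has one bit at each node of $Q'$. All remaining channels have a single input letter.

Route $\mu-1$ units along $P$. Route one unit from $v$ to $j$, along $Q$ until it meets $P$, and then along $P$. This is a flow, so the cut-set bound is at least $\mu$.

*The converse.* Suppose that codes of length $n$ carry a uniform message $W$ of $\mu n-o(n)$ bits with vanishing error probability. Let $A_\tau$ and $J_\tau$ be the inputs of $a$ and $j$ at time $\tau$. Let $T_\tau$ be the $q$ input bits of $Q'$, which include $J_\tau$. Superscripts denote time sequences. The construction has three properties.

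- (i) The nodes of $P\cup Q'$ other than $v,a,j$ obtain nothing from $e$. By induction, their signals through time $\tau$ are functions of $(A^\tau,J^\tau)$.
- (ii) Since $P$ is hidden from $j$, the input $J_\tau$ is a function of $(Y^{\tau-1},T^{\tau-1})$.
- (iii) Only $j$ observes noise, so all inputs are functions of $(W,J^n)$.

By (i) and Fano's inequality, $I(W;A^n,J^n)\ge\mu n-o(n)$. As $H(A^n,J^n)\le\mu n$, it follows that
$$H(A^n,J^n)\ge\mu n-o(n),\qquad H(J^n|W)=o(n).$$
Since $W$ is independent of $Z^n$, property (iii) gives
$$I(X^n,T^n;Z^n)\le I(W,J^n;Z^n)\le H(J^n|W)=o(n).\tag{5}$$
The destination's observations are functions of $(X^n,Z^n)$. Hence $H(X^n)\ge I(W;X^n|Z^n)\ge\mu n-o(n)$, and
$$\mu n-H(X^n|T^n)\le qn+o(n).\tag{6}$$
On the other hand, using (ii) and then (i),
$$\begin{aligned}\mu n-H(Y^n|T^n)&\ge I(T^n;Y^n)\ge\sum_\tau I(J_\tau;Y^n|T^{\tau-1})=\sum_\tau H(J_\tau|T^{\tau-1})\\&\ge\sum_\tau H(J_\tau|A^{\tau-1},J^{\tau-1})\ge H(A^n,J^n)-(\mu-1)n\ge n-o(n).\end{aligned}$$
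Apply Lemma 2 with $N=\mu n$, together with (5) and (6). This gives $1\le3\rho^2q\le\frac65\ln2<1$, a contradiction. The set of achievable rates is closed, so the capacity is strictly less than $\mu$. ∎

## V. Classification of the Patterns

We return to nodes $0,\dots,t$, with node $0$ as the only source.

### A. Networks Without Interference

A pattern $L$ defines a topology in which node $i$ has one channel, with list $L_i$. Every orthogonal network on it is $L$-degraded, because independent inputs attain $\bar C$ and satisfy (1).

**Theorem 4.** The equality $C=\bar C$ holds for all orthogonal networks with pattern $L$ if and only if $L$ is one of the $K!$ interval patterns.

*Proof.* Let $L=L(d)$ and let $j$ be a relay. If $d_j\le u<j$, then every $x\succ_u j$ satisfies $u<x<j$. If $j\in L_v$, a path from $v$ that is hidden from $j$ therefore stays in $\{d_j,\dots,j-1\}$ and never reaches $t$. There is no diamond, and Theorem 3 applies.

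If $L$ is not an interval pattern, Lemma 1 gives a first node $v$ that is not regular. Some relay $a$ precedes a relay $j$ in $L_v$, with $j\notin L_a$. The paths $v,a,t$ and $j,t$ form a diamond.

Build the network of Theorem 3 on this diamond, with $\mu=5$. In addition, let each node $i<v$ send five bits noiselessly to $i+1$ and nothing to other nodes. Lemma 1 permits this. Then $\bar C\ge5$. If node $v$ were given the message, it could simulate all earlier nodes. Hence $C<5$ by Theorem 3. ∎

### B. General Networks

With interference, two relays may need to coordinate their inputs. The next proof shows that a descent in $d$ can prevent this. It uses a multiple-access channel with cribbing [16] and a dependence-balance argument in the manner of [17].

**Theorem 5.** A pattern is tight if and only if it is one of the $\frac1{K+1}\binom{2K}K$ staircase patterns. For every other pattern, there is a network with $C<\bar C$ in which every input distribution conforms and each relay's output depends only on inputs of earlier nodes.

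*Proof.* Staircase patterns are tight by Theorem 2. There are two other cases.

*Case 1: $L$ is not an interval pattern.* Use the network in the proof of Theorem 4. We check (1) for an arbitrary input distribution.

For $i<v$, node $i+1$ receives $X_i$, and all later outputs are functions of $X_{i+1}^K$ and independent noise. For $i=v$, each later output consists of an output of the degraded channel of $v$ and functions of $X_{v+1}^K$. For $i\in\{a,j\}$, every listed node receives $X_i$. All other inputs are constant. So (1) holds in each case.

*Case 2: $L=L(d)$ with $d_{k+1}<d_k$ for some $k$.* Let $u=d_k-1$, so that $u+1<k$. Then $k\notin L_u$ and $k+1\in L_u$, while both $k$ and $k+1$ lie in $L_{u+1}$. Define a network as follows.

- Each node $i\le u$ has a two-bit input, which node $i+1$ receives. The first bit $F$ of $X_u$ is also received by the relays $l\le k+1$ in $L_u$.
- Node $u+1$ has a one-bit input $E$, received by the relays $l\le k$ in $L_{u+1}$.
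- Nodes $k$ and $k+1$ have inputs $G$ and $G'$ in $\mathbb Z_4$. The relays in $L_k$ receive $G$, and those in $L_{k+1}$ receive $G'$.
- Call $(G,G')$ *allowed* if $G'-G\in\{0,1\}$. The destination receives $G+G'$ if the pair is allowed, and an independent uniform symbol of $\mathbb Z_4$ otherwise.

All other inputs are constant, and nothing else is received.

*Every distribution conforms.* Chain (1) is trivial if $X_i$ is constant or is received by $j$. It also holds if $Y_{\Lambda_{ij}}$ is a function of $(Y_j,X_{i+1}^K)$ and, when $j\ne t$, of the destination's noise. This covers the remaining cases:

- For $i<u$, the outputs after node $i+1$ involve no input before $X_{i+1}$.
- For $i=u$ and $j\neq u+1$, the only relevant input before $X_{u+1}$ is $F$. Either $j$ receives it, or no node of $\Lambda_{uj}$ does.
- For $i=u+1$ and $j>k$, no node of $\Lambda_{ij}$ receives $E$ or $F$.
- For $i\in\{k,k+1\}$ and $j=t$, the nodes of $\Lambda_{it}$ receive only later inputs.

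The last two cases use the interval property: a node $l>i$ that is absent from $L_i$ is absent from all earlier lists.

*The cut-set bound is at least 2.* Let $X_0,\dots,X_{u+1}$ be independent and uniform. Independently, let $(G,G')$ be uniform on the eight allowed pairs. If a cut $S$ omits one of the nodes $1,\dots,u+1$, the first omitted node receives two bits from $S$. Otherwise, two bits cross the cut as follows.

- If $k,k+1\notin S$, they are $(E,F)$.
- If only $k$ is in $S$, they are $(F,G)$ given $G'$.
- If only $k+1$ is in $S$, they are $(E,G')$ given $G$.
- If both are in $S$, they are the uniform symbol $G+G'$.

*The capacity is less than 2.* Suppose that codes of rate approaching 2 have vanishing error probability. Relay $k$ observes only $E$, and relay $k+1$ observes only $F$ and $G$. So $G^n$ is a function of $E^n$, and $G'_\tau$ is a function of $(F^n,G^{\tau-1})$.

Fano's inequality shows that $H(E^n,F^n)$, $H(G^n,G'^n)$ and $\sum_\tau I(G_\tau,G'_\tau;Y_{t,\tau})$ are all at least $2n-o(n)$. The first bound gives $I(E^n;F^n)=o(n)$. Let $\pi_\tau$ be the probability that the pair at time $\tau$ is not allowed. Since $I(G_\tau,G'_\tau;Y_{t,\tau})\le2-2\pi_\tau$, the third bound gives $\sum_\tau\pi_\tau=o(n)$. With $U_\tau=(G^{\tau-1},G'^{\tau-1})$,
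$$\sum_\tau I(G_\tau;G'_\tau|U_\tau)\le\sum_\tau I(G_\tau;F^n|G^{\tau-1})=I(G^n;F^n)\le I(E^n;F^n)=o(n).$$

A product distribution supported on allowed pairs has at most two support points, and so has entropy at most 1. The continuous function $\phi=I(G;G')+\Pr(\text{not allowed})$ therefore has a positive minimum $\kappa$ on the compact set of distributions with $H(G,G')\ge3/2$. Consequently, every distribution on $\mathbb Z_4^2$ satisfies $H(G,G')\le3/2+4\phi/\kappa$. Applying this conditionally on each value of $U_\tau$ gives
$$2n-o(n)\le\sum_\tau H(G_\tau,G'_\tau|U_\tau)\le\tfrac32n+o(n),$$
a contradiction. ∎

## VI. Examples

### A. Each Staircase Needs Its Own Decoding Sets

Fix a staircase pattern $L(d)$ and put $\eta=1/(K+1)$. Build an orthogonal network from cascades of erasure channels over large alphabets. Give its links the capacities
$$c_{it}=1,\qquad c_{j-1,j}=K+2-j-\eta(j-1-d_j)\quad(1\le j\le K),$$
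and $c_{ij}=1+\eta$ for all other links. Under independent uniform inputs, $\Phi_j(d_j)=K+1$ for every $j$, so $C=K+1$. For a relay $j$, every $d\ne d_j$ gives $\Phi_j(d)<K+1$. No other input distribution has $I(X_0^K;Y_t)=K+1$.

Consider a chain-tree protocol of [4], with one message per node, in which relay $j$ decodes $m_d$. The constraints of [4, Thm. 3] include $R_d\le\sum_{i=d}^{j-1}c_{ij}$ and $R_0\le\sum_{i<d}c_{it}+R_d$, so its rate is at most $\Phi_j(d)$. Hence exactly one of the $K!$ choices of decoding sets achieves the capacity. In particular, the multihop, short-range and coupled protocols all fall short for every other staircase.

### B. The First Pattern That Interference Destroys

For $d=(0,1,0)$, Theorem 4 gives the capacity of every orthogonal network as
$$\max\ \min\{c_{01},\ c_{03}+c_{12},\ c_{03}+c_{13}+c_{23},\ c_{04}+c_{12}+c_{34},\ c_{04}+c_{14}+c_{24}+c_{34}\},$$
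where the maximum is over independent inputs. The fourth term belongs to the cut $\{0,1,3\}$, which is not an initial segment of the nodes. By Theorem 5, the cut-set bound can be loose for this pattern once relays 2 and 3 share a channel to the destination.

### C. Relays That Hear Each Other

Suppose that each node has one channel, each list ends with $t$, and $j\in L_a$ whenever $a$ precedes $j\ne t$ in some list. A path that starts at a node listing $j$ and is hidden from $j$ visits only nodes that list $j$. It cannot reach $t$, so there is no diamond, even if the graph has cycles. An example is
$$L_0=(1,3,t),\quad L_1=(2,3,t),\quad L_2=(3,t),\quad L_3=(2,t),$$
in which relays 2 and 3 each hear the other.

### D. The Role of the Input Distribution

Requiring (1) for all input distributions is very restrictive. Suppose that it holds for a staircase pattern, that all transition probabilities are positive, and that every input has at least two letters. Take a distribution on two input vectors that differ at position $i$ and agree afterwards. Chain (1) with $j=i+1$ shows that $p(y_{i+2}^t|y_{i+1},x_0^K)$ is the same for both vectors. It follows that this probability does not depend on $x_0^i$, so the network is serially degraded. Definition 2 avoids this collapse and includes all orthogonal networks with the given pattern.

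The Gaussian two-relay example of [4] has $Y_2=X_1+N_2$ and $Y_3=X_0+X_1+X_2+N_1+N_2+N_3$. Given $X_1$, the output $Y_2$ reveals part of the destination's noise. Thus $X_0-(X_1,X_2,Y_3)-Y_2$ fails for Gaussian inputs, unless $X_0$ is determined by $(X_1,X_2)$. That example is not doubly degraded, and no claim about its capacity is made here.

## VII. Conclusions

Among patterns of strict rankings, a Catalan number force the cut-set bound to be tight, and parity forwarding on the chain message tree is optimal for all of them. For orthogonal networks the number is $K!$, and the diamond is the only obstruction on general graphs when any node may be a source.

The classification does not cover rankings with ties or incomparable receivers. On general graphs, the converse places the source at the sender of the diamond, so tightness for one prescribed source remains open. The exact capacities under patterns that are not tight also remain open.
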